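\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\pto}{\overset{P}{\rightarrow}}

\begin{document}

\title{On Identification in Approximate Bayesian Computation:\\
When One More Summary Statistic Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consistency results for approximate Bayesian computation (ABC) assume that the
limit of the summary statistics identifies the parameter, and this can rarely be
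checked. We show that for many conventional summaries the assumption can be
replaced by a count, or by a test on the ABC output. We treat \emph{ladders}:
sequences of summaries whose limits are generated from one another by
differentiation along a flow on the parameter space, with a prior that varies
continuously along that flow. Examples are the moments of a model closed under
exponential tilting, Hermite averages in a model with a location parameter, and
the frequencies of imperfectly detected counts. For a ladder we prove that if the
prior law of the first $k$ limiting summaries is singular with respect to Lebesgue
measure, then they determine all the others outside a prior-null set. No further
smoothness, rank condition or randomization of the summaries is needed. In a
locally Lipschitz model with $p$ parameters the first $p+1$ summaries therefore
suffice, whereas $p$ need not. ABC based on them is consistent, in probability
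under the prior, for everything that the whole sequence identifies. If the
tolerance dominates the sampling error, ABC with $k$ summaries of a ladder is
consistent in this sense if and only if its accepted simulations also reproduce
summary $k+1$. This yields a valid stopping rule, and makes rigorous for ladders a
diagnostic proposed by Frazier, Martin and Robert (2015).

\bigskip
\noindent\emph{MSC2020 Subject Classification}: 62F15, 62F12, 28A75
\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) draws inference about an intractable model
by matching simulated to observed summary statistics. Its large sample theory is
now well developed; see Frazier \textit{et al.} (2018) and Li and Fearnhead
(2018). Like the theory of indirect inference (Gouri\'eroux \textit{et al.},
1993), it starts from the assumption that the \emph{binding function}, which sends
the parameter to the limit of the summaries, is one-to-one.

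Frazier, Martin and Robert (2015), hereafter FMR, showed that this assumption
fails in very simple examples, and observed that in realistic ones it can seldom
be verified analytically. They suggested adding statistics in turn and watching
whether the posterior jumps, with a posterior that has settled taken as a sign of
identification. They left two problems open: to give this procedure a theory, and
to find a rigorous way of confirming identification. Neither has an answer for
arbitrary summaries in terms of counting or settling alone. A list of statistics
can be much longer than the parameter vector and fail to identify it, and the
posterior can stand still for any number of additions before it moves.

The aim of this paper is to solve both problems for a class of summaries that are
in everyday use. In many models the parameter can be moved in a direction along
which the derivative of each limiting summary is, up to earlier terms, the next
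one. Exponential tilting has this effect on moments. A change in the probability
of detection has it on the frequencies of $0,1,2,\dots$, and a change of location
has it on averages of Hermite functions. When the prior also varies continuously
in this direction, we call the sequence a \emph{ladder}. Our main result is that
\emph{for a ladder, over-identification implies identification}: if the first $k$
limiting summaries are confined to a Lebesgue-null set, then outside a prior-null
set they determine the entire sequence. Across the distinguished direction the
binding function need only be measurable, and the parameter may be
infinite-dimensional.

There are two consequences. First, if the model has $p$ parameters and the binding
function is locally Lipschitz, the first $p+1$ statistics of a ladder make ABC
consistent, in probability under the prior, for every feature that the whole
ladder identifies. The hypotheses can often be read off the simulator, with no
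equation solved. Second, in the large sample limit, the very next statistic
almost surely refutes \emph{every} wrong draw. With a tolerance that dominates the
sampling error, the first failure of the posterior to jump is therefore
conclusive.

The closest results obtain identification by choosing the summaries at random, in
the tradition of Takens (1981). Shalizi (2021) proposed $2p+1$ random features,
and Wieck-Sosa and Shalizi (2026a,b) prove identification and posterior
consistency for $2p+1$ random Fourier features under regularity conditions.
Bara\'nski \textit{et al.} (2020) show that $p+1$ generic measurements suffice if
a null set may be discarded. Such theorems say nothing about a given list of
statistics, such as the ordinary moments. Given lists have been studied family by
family with algebraic geometry, notably for finite mixtures (Lindberg \textit{et
al.}, 2025; Henriksson \textit{et al.}, 2024). The idea of using one further
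moment to choose among finitely many solutions goes back to Pearson (1894). Its
counterpart in differential algebra is that, once successive derivatives of a
function are algebraically dependent, all later ones are rational in them (Ritt,
1950); see Hong \textit{et al.} (2020) for identifiability of differential
equations. Our theorem is a measure-theoretic analogue of that fact. Its analytic
core is a method of De Philippis and Rindler (2016), as extended to Carnot groups
by De Philippis \textit{et al.} (2022).

Section \ref{abc} sets out the algorithm and the notion of consistency. Section
\ref{main} states the identification and consistency theorems, with examples in
which they do and do not apply. Section \ref{diag} treats the diagnostic. Section
\ref{any} shows that one randomly chosen constant extends the results to
stationary ergodic simulators with no special structure. Section \ref{disc}
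concludes, and proofs are collected in an appendix.

\section{ABC with a Growing List of Summaries\label{abc}}

Let $\Pi$ be a prior on a standard Borel space $\Theta$, and let the data
$\y=(y_1,\dots,y_T)'$ have law $P_\theta$, measurable in $\theta$. We are given
real statistics $\eta_1,\eta_2,\dots$ and write $\eta^k=(\eta_1,\dots,\eta_k)'$.
The following pointwise law of large numbers is assumed throughout.

\begin{description}
\item[{[S]}] There are Borel functions $b_j$ such that
$\eta_j(\y)\to b_j(\theta)$ in $P_\theta$-probability as $T\to\infty$, for every
$j$ and $\theta$.
\end{description}

\noindent Thus $B_k=(b_1,\dots,b_k)'$ is the binding function of the first $k$
statistics. We write $b=(b_1,b_2,\dots)$ for the whole sequence. On vectors,
$\|\cdot\|$ is the Euclidean norm.

\begin{algorithm}
\caption{ABC with the first $k$ statistics}\label{alg1}
\begin{algorithmic}[1]
\State For $i=1,\dots,N$, draw $\theta^i\sim\Pi$ and then $\z^i\sim P_{\theta^i}$.
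\State Accept $(\theta^i,\z^i)$ if $\|\eta^k(\z^i)-\eta^k(\y)\|\le\eps$, where
$\eps=\eps_T>0$.
\end{algorithmic}
\end{algorithm}

Denote by $\Pr^k_\eps(\cdot\,|\y)$ the law of an accepted pair $(\theta^*,\z^*)$.
Unless we say otherwise, probabilities refer to the experiment in which the true
value $\theta^0$ is drawn from $\Pi$, then $\y$ from $P_{\theta^0}$, and then
$(\theta^*,\z^*)$ from $\Pr^k_\eps(\cdot\,|\y)$.

The question is whether a finite part of the list identifies as much as the whole.
We call $\psi(\theta)$ a \emph{feature} if it is a Borel function of $b(\theta)$
with values in a Euclidean space. If $b$ is one-to-one, every such Borel function
of $\theta$ is a feature.

\begin{definition}
$B_k$ \emph{identifies} if $b=F(B_k)$ holds $\Pi$-almost everywhere for some Borel
map $F$.
\end{definition}

\begin{definition}\label{cons}
ABC based on $\eta^k$ is \emph{consistent under the prior} if, for every feature
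$\psi$ and $\delta>0$,
\[
\Pr\nolimits^k_{\eps_T}\big(\|\psi(\theta^*)-\psi(\theta^0)\|>\delta\,\big|\,\y\big)\pto0
\qquad\text{as }T\to\infty .
\]
\end{definition}

\noindent For $\psi(\theta)=\theta$ this is the Bayesian consistency of FMR,
averaged over the true value. Corollary \ref{regular} below gives a statement at a
fixed true value.

\section{Over-identification and Consistency\label{main}}

\subsection{Ladders of Summary Statistics}

Let $(s,\theta)\mapsto\tau_s\theta$ be a Borel map from $\R\times\Theta$ to
$\Theta$ with $\tau_0\theta=\theta$, and let $\zeta:\Theta\to(0,\infty]$ be Borel.
We think of $\tau_s$ as a flow, which is followed from $\theta$ only while
$|s|<\zeta(\theta)$. The statistics form a \emph{ladder} if $\tau$ and $\zeta$ can
be chosen so that:

\begin{description}
\item[{[L1]}] There are constants $c_j\neq0$ and polynomials $R_j$ such that, for
all $j\ge1$, all $\theta$ and $|s|<\zeta(\theta)$,
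\[
\frac{d}{ds}\,b_j(\tau_s\theta)=c_j\,b_{j+1}(\tau_s\theta)+R_j\{B_j(\tau_s\theta)\}.
\]
\item[{[L2]}] For every Borel set $A$, the image under $\tau_s$ of the restricted
prior $\Pi|_A$ converges to $\Pi|_A$ in total variation as $s\to0$.
\end{description}

\noindent Condition [L2] is mild. It holds if $\Theta$ is open in $\R^p$, $\tau$
is the local flow of a $C^1$ vector field, and $\Pi$ has a density, as one sees by
approximating the density of $\Pi|_A$ in $L^1$ by continuous functions of compact
support. It holds likewise on countable disjoint unions of such spaces. It also
holds if $\theta=(\beta,\xi)$ with $\xi$ arbitrary, $\tau_s$ adds $s$ to the
scalar $\beta$, and the conditional prior of $\beta$ given $\xi$ has a density.

The property that over-identification implies identification is the following.

\begin{description}
\item[{[O]}] For every $k\ge1$ and every Lebesgue-null Borel set $S\subset\R^k$,
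there is a Borel map $F$ such that $b(\theta)=F\{B_k(\theta)\}$ for $\Pi$-almost
every $\theta$ with $B_k(\theta)\in S$.
\end{description}

\begin{theorem}\label{thm1}
\emph{(a)} If [L1] and [L2] hold, then so does [O].

\emph{(b)} If [L1] holds with $\zeta\equiv\infty$, and $\Pi$ is any prior, then
the sequence $b\circ\tau_c$ satisfies [O] for Lebesgue-almost every $c\in\R$.
\end{theorem}

\begin{theorem}\label{thm2}
If $B_k$ identifies, then ABC based on $\eta^k$ is consistent under the prior for
every sequence $\eps_T\to0$. Under [O], this is the case whenever the prior law of
$B_k(\theta)$ is singular with respect to Lebesgue measure on $\R^k$.
\end{theorem}

A locally $\alpha$-H\"older image of a subset of $\R^p$ has Hausdorff dimension at
most $p/\alpha$. The two theorems therefore reduce identification to a count.

\begin{corollary}\label{count}
Assume [O]. Let $\Theta$ be a countable disjoint union of open subsets of
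Euclidean spaces of dimension at most $p$. If each $b_j$ is locally Lipschitz,
then $B_{p+1}$ identifies, and ABC based on $\eta^{p+1}$ is consistent under the
prior for every $\eps_T\to0$. If each $b_j$ is locally $\alpha$-H\"older, the same
holds with any $k>p/\alpha$ in place of $p+1$.
\end{corollary}

\begin{remark}
The criterion is necessary up to one statistic. If $B_k$ identifies, the law of
$B_{k+1}$ is carried by a graph and so is singular. Under [O], if $k_0$ is the
first index with a singular law, the shortest identifying list thus has length
$k_0-1$ or $k_0$. Theorem \ref{thm3} decides which.
\end{remark}

\begin{remark}
To see why Theorem \ref{thm1} should hold, take $c_j=1$ and $R_j=0$. The point
$B_k(\tau_s\theta)$ then moves with velocity $(b_2,\dots,b_{k+1})$, and only the
last coordinate of this velocity is not determined by the position. Suppose it can
take two different values. Mass can then move along two vector fields whose
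iterated commutators span every direction, and this should be impossible within a
null set. The difficulty is that the two motions are only measurable in $\theta$
and are carried by different parts of the prior. Lemma \ref{gmt} deals with this.
\end{remark}

For smooth models the conclusion can be made pointwise, with a rate. The rank
assumption below concerns the whole sequence $b$, and not the statistics in use.

\begin{corollary}\label{regular}
Let $\Theta\subset\R^p$ be open, and let [L1] hold for the local flow of a $C^1$
vector field. Suppose that each $b_j$ is $C^2$, that $b$ is one-to-one, and that
the gradients $\nabla b_j(\theta)$, $j\ge1$, span $\R^p$ for Lebesgue-almost every
$\theta$. Then for Lebesgue-almost every $\theta^0$:

\emph{(a)} The Jacobian of $B_p$ at $\theta^0$ is nonsingular, and $\theta^0$ is
the only solution in $\Theta$ of $B_{p+1}(\theta)=B_{p+1}(\theta^0)$.

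\emph{(b)} Let $\Pi$ have compact support $\Theta_0\subset\Theta$ and a density
that is continuous and positive at $\theta^0$. Suppose that
$\sup_{\Theta_0}E_\theta\|\eta^{p+1}(\z)-B_{p+1}(\theta)\|^q=O(T^{-q/2})$ for
every $q\geq1$, and take $\eps_T=T^{-a}$ with $0<a<1/2$. Then, for some
$C<\infty$,
$\Pr^{p+1}_{\eps_T}(\|\theta^*-\theta^0\|>C\eps_T\,|\,\y)\to0$ in
$P_{\theta^0}$-probability.
\end{corollary}

\subsection{Examples and Counterexamples}

In all examples $y_t$ is stationary and ergodic, so that [S] holds. In Examples
\ref{mom}--\ref{acf} the prior is of one of the kinds described after [L2].

\begin{example}[Ordinary moments]\label{mom}
Let $\eta_j=T^{-1}\sum_t y_t^j$. Suppose that the cumulant generating function
$K_\theta(u)$ of $y_t$ is finite near zero, so that $b$ determines the law of
$y_t$, and that the cumulants are smooth on an open set $\Theta\subset\R^p$. Call
the family \emph{closed under tilting} if some smooth vector field $V$ on $\Theta$
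satisfies
\begin{equation}\label{tilt}
VK_\theta(u)=K_\theta'(u)-K_\theta'(0)
\end{equation}
as power series in $u$. Exponentiating gives $Vb_j=b_{j+1}-b_1b_j$, which is [L1].

Any family that includes its natural exponential parameter is closed under
tilting. The normal, gamma, Poisson, Bernoulli, negative binomial and inverse
Gaussian families are examples. Moreover, the property survives the operations
from which many simulators are built. Take two such families with separate
parameters, generating functions $K_1,K_2$, fields $V_1,V_2$ and means $m_1,m_2$.
The chain rule shows that (\ref{tilt}) holds in each of the following cases.
\[
\begin{array}{lll}
\text{Independent sum:} & K=K_1+K_2, & V=V_1+V_2.\\[2pt]
\text{Random sum:} & K=K_1\circ K_2, & V=m_2V_1+V_2.\\[2pt]
\text{Mixture, free weight }w: & e^K=we^{K_1}+(1-w)e^{K_2}, &
V=V_1+V_2+w(1-w)(m_1-m_2)\partial_w.
\end{array}
\]
Hence, however deeply these operations are nested, the first $p+1$ moments
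determine the law of $y_t$ outside a null set of parameters. For a negative
binomial number of gamma claims, recorded with a normal error of unknown mean and
variance, seven moments suffice. For a mixture of $m$ normal, gamma or inverse
Gaussian laws the count is $3m$. This is the number conjectured for the stronger
notion of rational identifiability, for which Lindberg \textit{et al.} (2025) and
Henriksson \textit{et al.} (2024) prove $3m+2$.
\end{example}

\begin{example}[A location parameter]\label{loc}
Let $y_t=\beta+u_t$, where the law of the process $u_t$ depends on $\xi$ in an
arbitrary measurable way. Take $\eta_j=T^{-1}\sum_tg_j(y_t)$, with
$g_j(y)=y^{j-1}e^{-y^2/2}$. These are Hermite functions, up to a triangular change
of basis. Translating $\beta$ gives $db_j/ds=-b_{j+1}+(j-1)b_{j-1}$. The $b_j$ are
the moments of the law of $y_t$ weighted by $e^{-y^2/2}$, so they determine that
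law, and $y_t$ itself need have no moments. Since $g_j$ is Lipschitz, Corollary
\ref{count} applies to any $p$-parameter simulator whose output is locally
Lipschitz in $\theta$ in the $L^1$ norm. Five of these statistics thus suffice for
the four-parameter $g$-and-$k$ distribution.
\end{example}

\begin{example}[Imperfect detection]\label{thin}
Let $n_t$ be the size of a population whose dynamics depend on $\xi$, and let
$y_t$ be binomial with $n_t$ trials and unknown probability $e^\beta$, $\beta<0$.
Let $\eta_j$ be the proportion of observations equal to $j-1$. Differentiating the
binomial probabilities in $\beta$ gives $db_j/ds=-jb_{j+1}+(j-1)b_j$. If the model
has $p$ parameters and its probabilities are locally Lipschitz, the frequencies of
$0,1,\dots,p$ identify the law of $y_t$ almost everywhere, whatever the population
dynamics.
\end{example}

\begin{example}[Autocovariances]\label{acf}
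Let $y_t$ have mean zero and spectral density
$\exp(2\beta\cos\omega)f_\xi(\omega)$, as in the exponential model of Bloomfield
(1973) and its long memory version (Beran, 1993). The autocovariances satisfy
$\partial\gamma_i/\partial\beta=\gamma_{i+1}+\gamma_{i-1}$, with
$\gamma_{-1}=\gamma_1$. The sample autocovariances at lags $0,1,2,\dots$ therefore
form a ladder. In the locally Lipschitz case, lags $0$ to $p$ identify the
spectrum almost everywhere.
\end{example}

\begin{example}[$p$ statistics need not suffice]\label{sharp}
For $p\ge2$ let $y_t=\sum_{i=1}^{p+1}iN_{it}$, with independent Poisson variables
$N_{it}$ of means $\lambda_i>0$, subject to $\lambda_3=\lambda_1^3$. This model
has $p$ parameters and is closed under tilting, which sends $\lambda_i$ to
$e^{is}\lambda_i$. Its $j$th cumulant is $\sum_ii^j\lambda_i$. Adding a nonzero
multiple of the vector $\{(-1)^i\binom{p+1}{i}\}_i$ to $\lambda$ preserves the
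first $p$ cumulants and changes the next. The new point $\lambda'$ obeys the
constraint exactly when
\[
\lambda_1^2+\lambda_1\lambda_1'+(\lambda_1')^2=p(p-1)/6 .
\]
Near the set $\lambda_1^2=p(p-1)/18$ this defines a smooth involution of the
parameter space, with no fixed points off that set. So $B_p$ does not identify
under a prior with positive density. For $p=1$, take $u_t$ standard normal in
Example \ref{loc}; then $b_1$ is an even function of $\beta$.
\end{example}

\begin{example}[Failure without a ladder]\label{fail}
Let $y_t=e_t+\theta e_{t-L}$, with $L\ge2$, independent standard normal $e_t$, and
$\theta$ uniform on $(-1,1)$. The autocovariances at lags $0,\dots,L-1$ are
$(1+\theta^2,0,\dots,0)$. Their law is singular, and $L-1$ successive additions
bring no information in the limit, yet the sign of $\theta$ is unidentified until
lag $L$ is added.
\end{example}

\begin{remark}
The null set in Corollary \ref{count} cannot be removed. There are distinct
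three-point laws on $(0,\infty)$ with the same first four moments. Used as laws of
the variance, they give two mixtures of three centred normals that share nine
moments, although $p=8$ in the full three-component model. Consistency under the
prior thus needs less than the global one-to-one property.
\end{remark}

\section{Deciding When to Stop\label{diag}}

\subsection{The Next Statistic}

A count is of no help if the model is rough or infinite-dimensional, and it can be
wasteful if some parameters are redundant. We now show that the algorithm itself
reveals whether enough statistics are in use. Consider first its idealized form,
with no sampling error and zero tolerance.

\begin{corollary}\label{next}
Assume [O], and let $k\ge1$. Draw $\theta^0$ from $\Pi$, and $\theta'$ from the
conditional prior given $B_k=B_k(\theta^0)$. Then, almost surely, either
$b(\theta')=b(\theta^0)$ or $b_{k+1}(\theta')\ne b_{k+1}(\theta^0)$.
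\end{corollary}

Thus a draw that disagrees with the truth on any statistic in the list disagrees
on the next one. To carry this over to Algorithm \ref{alg1}, we require the
tolerance to dominate the sampling error.

\begin{description}
\item[{[T$_k$]}] $\eps_T\to0$ and $\|\eta^k(\y)-B_k(\theta^0)\|=o_P(\eps_T)$.
\end{description}

\noindent If the statistics are $\sqrt T$-consistent at each $\theta$, any
$\eps_T\to0$ with $\sqrt T\eps_T\to\infty$ will do.

\begin{theorem}\label{thm3}
Under [O] and [T$_k$] the following are equivalent:

\emph{(a)} $B_k$ identifies;

\emph{(b)} ABC based on $\eta^k$ is consistent under the prior;

\emph{(c)} its accepted simulations satisfy
$\eta_{k+1}(\z^*)-\eta_{k+1}(\y)\pto0$.
\end{theorem}

\subsection{A Rule Based on the Observed Data}

Theorem \ref{thm3} concerns all data sets together, whereas a user has only one.
Fix a second tolerance $\eps'_T>0$. Say that an accepted draw \emph{survives} if
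$|\eta_{k+1}(\z^*)-\eta_{k+1}(\y)|\le\eps_T'$, and let
\[
S_k(\y)=\Pr\nolimits^k_{\eps_T}(\text{the draw survives}\,|\,\y).
\]
Matching on the new statistic amounts to conditioning on survival. Hence
$1-S_k(\y)$ is the size, in total variation, of the resulting jump in the law of
$(\theta^*,\z^*)$.

\begin{algorithm}
\caption{Stopping rule, with a fixed maximum $K$}\label{alg2}
\begin{algorithmic}[1]
\State For $k=1,\dots,K$, run Algorithm \ref{alg1} and evaluate $S_k(\y)$.
\State Stop at the first $k$ with $S_k(\y)\ge1/2$, and return the surviving draws.
\State If there is no such $k$, report failure.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm4}
Assume [O] and [T$_K$], and let $\eps_T'\to0$. Fix a feature $\psi$ and
$\delta>0$, and call a draw \emph{wrong} if
$\|\psi(\theta^*)-\psi(\theta^0)\|>\delta$. Then, for every $k\le K$,
\begin{equation}\label{sound}
\Pr\nolimits^k_{\eps_T}(\text{the draw is wrong and survives}\,|\,\y)\pto0 .
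\end{equation}
Furthermore:

\emph{(a)} $\Pr^k_{\eps_T}(\text{the draw is wrong}\,|\,\y)\le1-S_k(\y)+o_P(1)$.

\emph{(b)} The probability that Algorithm \ref{alg2} stops and that a draw from
its output is wrong tends to zero.

\emph{(c)} If $B_K$ identifies and $\eps_T'\to0$ slowly enough, Algorithm
\ref{alg2} stops with probability tending to one.
\end{theorem}

\begin{remark}
Parts (a) and (b) do not assume that any finite list identifies. They hold when
some true values are identified and others are not, and under nonparametric
priors. By (a), the jump caused by one statistic is an asymptotic upper bound on
the posterior probability of error.
\end{remark}

\begin{remark}
In practice $S_k(\y)$ is replaced by the surviving fraction of the accepted draws,
and one set of $N$ simulations serves for all $k$. The error is $o_P(1)$ when
$N\eps_T^K\to\infty$. Indeed, a bounded set is covered by $O(\eps^{-k})$ cubes of
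diameter $\eps$, so the reciprocal of the acceptance probability is
$O_P(\eps^{-k})$. The stepwise form of the rule resembles the search of Joyce and
Marjoram (2008), whose goal is approximate sufficiency.
\end{remark}

\section{Simulators Without a Distinguished Direction\label{any}}

The examples so far use a direction that the model happens to contain. If it has
none, a shift can be applied to the data instead. Let $y_t$ be stationary and
ergodic in $\R^n$ under every $\theta$, and let $w_t=w(y_t,\dots,y_{t+L})$ for a
real Borel function $w$. With $g_j$ as in Example \ref{loc} and a constant $c$,
put
\begin{equation}\label{herm}
\eta_j(\y)=\frac1{T-L}\sum_{t=1}^{T-L}g_j(w_t+c).
\end{equation}
The limits of these statistics determine the law of $w_t$. If $w$ is chosen
one-to-one, as a Borel function can be, they determine the law of
$(y_t,\dots,y_{t+L})$.

\begin{corollary}\label{univ}
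For every such model, every prior and Lebesgue-almost every $c$, the statistics
(\ref{herm}) satisfy [S] and [O], so that Theorems \ref{thm2}--\ref{thm4} apply.
If, in addition, $\Theta\subset\R^p$ is open and the law of $w_t$ is locally
Lipschitz in $\theta$ in total variation, then $B_{p+1}$ identifies.
\end{corollary}

\noindent To see this, append to $\theta$ a location parameter for $w_t$, give it
a point mass at zero, and apply Theorem \ref{thm1}(b) with the flow of Example
\ref{loc}. The last claim follows from Corollary \ref{count}, because the $g_j$
are bounded.

\section{Discussion\label{disc}}

Having more statistics than parameters does not in general secure identification,
and neither does a posterior that has stopped moving. For a ladder, a singular law
of the limiting summaries and the absence of a jump are each conclusive, in the
senses made precise above. The order of the statistics is essential to the
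argument: they are taken consecutively, as the flow generates them.

Some limits should be kept in view. The model is assumed to be correctly
specified, and the results allow an exceptional null set of parameters. Outside
the smooth setting of Corollary \ref{regular} they give no rate, and in Theorem
\ref{thm4}(c) the admissible speed of $\eps_T'$ depends on the model. They concern
identification rather than efficiency, and high order moments can be very noisy.
On the other hand, Theorem \ref{thm1} and Corollary \ref{regular}(a) involve only
the binding function. They therefore apply equally to indirect inference and the
simulated method of moments.

\section{Appendix: Proofs}

For measures, $\|\cdot\|$ is the total variation norm and $\mu_1\wedge\mu_2$ is
the largest measure below both $\mu_1$ and $\mu_2$. Absolute continuity refers to
Lebesgue measure, which is written $|\cdot|$ on sets.

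\subsection{Two Lemmas on Absolute Continuity}

Fix $k\ge1$. On $G=\R\times\R^k$, with coordinates $(s,x)$, define
\[
X_1=\partial_s+\sum_{j<k}x_{j+1}\partial_{x_j},\qquad X_2=X_1+\partial_{x_k}.
\]
These fields have zero divergence and act on measures in the sense of
distributions. Let $Jx=(x_2,\dots,x_k,0)'$, and give $G$ the product and dilations
\[
(s,x)(s',x')=(s+s',\,e^{s'J}x+x'),\qquad D_r(s,x)=(rs,r^kx_1,r^{k-1}x_2,\dots,rx_k).
\]
Since $[\partial_{x_j},X_1]=\partial_{x_{j-1}}$ for $j\geq2$, this is a stratified
group whose first layer is spanned by the left-invariant fields $X_1,X_2$.
Lebesgue measure is invariant under left and right translation and under
inversion. The homogeneous dimension is $Q=1+k(k+1)/2$. Convolution is
$(u*v)(g)=\int u(h)v(h^{-1}g)\,dh$, and $X_i(u*v)=u*X_iv$.

We use the following standard facts. There are kernels $H_1,H_2$, smooth away from
the identity and homogeneous of degree $1-Q$, and a constant $C$, such that for
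all $u\in C_c^\infty(G)$, $\lambda>0$ and $i,j\in\{1,2\}$,
\begin{equation}\label{cz}
u=\sum_{i=1}^2(X_iu)*H_i,\qquad
\big|\{|(X_ju)*H_i|>\lambda\}\big|\le C\|u\|_{L^1}/\lambda .
\end{equation}
The $H_i$ are right-invariant derivatives of the fundamental solution of
$X_1^2+X_2^2$ (Folland, 1975, Section 2). The inequality is the weak type $(1,1)$
bound for convolution with a distribution that is homogeneous of degree $-Q$ and
smooth away from the identity (Folland, 1975, Section 1; Coifman and Weiss, 1971,
Chapter III; Stein, 1993, Chapter XIII). For $k=1$ these are the classical facts
about the logarithmic potential in the plane.

The first lemma is a special case of the absolute continuity principle in De
Philippis \textit{et al.} (2022), and its first step adapts the argument of De
Philippis and Rindler (2016). We prove it in full from (\ref{cz}).

\begin{lemma}\label{gmt}
There is a $\delta_k>0$ with the following property. Let $\mu_1,\mu_2$ be finite
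positive measures on $G$ such that $X_i\mu_i=\partial_{x_k}e_i+\sigma_i$, where
$e_i$ and $\sigma_i$ are finite signed measures and
$-\delta_k\mu_i\le e_i\le\delta_k\mu_i$. Then $\mu_1\wedge\mu_2$ is absolutely
continuous.
\end{lemma}

\begin{proof}
Let $U$ be the closed Euclidean unit ball of $G$.

\medskip\noindent\textbf{Part 1.} We claim that for each $M$ there is a
$\delta(M)>0$ such that no probability measure $\nu$ on a compact null subset of
$U$ satisfies
\begin{equation}\label{sys}
X_i\nu=\sum_{j=1}^2X_je_{ij}+\rho_i,\qquad i=1,2,
\end{equation}
with signed measures $e_{ij},\rho_i$ on $U$ such that
$\sum\|e_{ij}\|\le\delta(M)$ and $\sum\|\rho_i\|\le M$.

Suppose that (\ref{sys}) holds with bounds $\delta$ and $M$. Let $\phi_n$ be
smooth probability densities on $U$ whose supports shrink to the identity, and put
$u_n=\phi_n*\nu$. Then $u_n$ is a smooth probability density, supported in the
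compact set $U\cdot U$, and $|\mathrm{supp}\,u_n|\to0$. By (\ref{cz}),
$u_n=w_n+v_n$, where
\[
w_n=\sum_{i,j}\{X_j(\phi_n*e_{ij})\}*H_i,\qquad v_n=\sum_i(\phi_n*\rho_i)*H_i .
\]
Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $U\cdot U$, let $W$
be its support, and fix $1<q<Q/(Q-1)$. With constants that depend only on $k$,
\[
\|v_n\|_{L^q(W)}\le CM,\qquad
\big|\{|w_n|>\sqrt\delta\}\big|\le C\sqrt\delta,\qquad
\Big|\int\chi w_n\Big|\le C\delta .
\]
The first bound is Minkowski's inequality, since $H_i$ is locally in $L^q$. The
second follows from (\ref{cz}). For the third, the function
$h\mapsto\int\chi(g)H_i(h^{-1}g)\,dg=\int\chi(hg)H_i(g)\,dg$ is smooth, so $X_j$
can be moved onto it by integration by parts.

Outside the support of $u_n$ we have $v_n=-w_n$. Hence $|v_n|\le\sqrt\delta$
except on a set of measure at most $C\sqrt\delta+o(1)$. H\"older's inequality
gives
\[
1=\int\chi w_n+\int\chi v_n\le
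C\delta+|W|\sqrt\delta+CM\{C\sqrt\delta+o(1)\}^{1-1/q}.
\]
Letting $n\to\infty$, this is impossible for small $\delta$.

\medskip\noindent\textbf{Part 2.} Take $\delta_k\le1/10$, and suppose that
$\mu_1\wedge\mu_2$ charges a compact null set. Let $\nu$ be its restriction to
that set. After multiplying all measures by a constant, $\|\nu\|=1$. Since
$\nu\le\mu_i$ and $C_c^\infty$ is dense in $L^1(\mu_i)$, there are
$\chi_i\in C_c^\infty$ with $\|\nu-\chi_i\mu_i\|\le\delta_k$. Then
$\|\chi_ie_i\|\le2\delta_k$. By the product rule,
\[
X_i\nu=X_i(\nu-\chi_i\mu_i)+(X_2-X_1)(\chi_ie_i)+\rho_i,\qquad
\rho_i=(X_i\chi_i)\mu_i-(\partial_{x_k}\chi_i)e_i+\chi_i\sigma_i .
\]
This has the form (\ref{sys}), with $\sum\|e_{ij}\|\le10\delta_k\le1$. The
$\rho_i$ are finite, but may be large.

\medskip\noindent\textbf{Part 3.} We control the $\rho_i$ by passing to a small
scale. Fix a smooth probability density $\phi$ supported in $U$, and put
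$a=\max_j\|X_j\phi\|_{L^1}$ and $M_0=3a+1$. Choose $r>0$ with
$r\sum\|\rho_i\|\le1$. For $h\in G$ let $\Psi_h(g)=D_{1/r}(h^{-1}g)$ and
$\phi_h=r^{-Q}\phi\circ\Psi_h$. For every $g$,
\[
\int\phi_h(g)\,dh=1,\qquad\int|X_j\phi_h(g)|\,dh\le a/r .
\]
We have $X_i(\phi_h\nu)=\sum_jX_j(\phi_he_{ij})+\rho_{i,h}$, where
$\rho_{i,h}=(X_i\phi_h)\nu-\sum_j(X_j\phi_h)e_{ij}+\phi_h\rho_i$. By Fubini's
theorem,
\[
\int\|\phi_h\nu\|\,dh=1,\qquad
\int\sum_{i,j}\|\phi_he_{ij}\|\,dh\le10\delta_k,\qquad
\int r\sum_i\|\rho_{i,h}\|\,dh\le M_0 .
\]
So there is an $h$ with $\|\phi_h\nu\|>0$ and
\[
\frac{\sum_{i,j}\|\phi_he_{ij}\|}{10\delta_k}+
\frac{r\sum_i\|\rho_{i,h}\|}{M_0}\le2\|\phi_h\nu\| .
\]
Take the images of $\phi_h\nu$, $\phi_he_{ij}$ and $r\rho_{i,h}$ under $\Psi_h$,
and divide by $\|\phi_h\nu\|$. Because
$X_j(f\circ\Psi_h)=r^{-1}(X_jf)\circ\Psi_h$, these measures solve (\ref{sys}) on
$U$, with bounds $20\delta_k$ and $2M_0$. The first is a probability measure on a
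compact null set. This contradicts Part 1 if $20\delta_k\le\delta(2M_0)$, a
requirement that involves only $k$.
\end{proof}

\begin{lemma}\label{paths}
Let $I$ be a bounded open interval, let $\alpha_1\ne\alpha_2$, and let
$\Pi_1,\Pi_2$ be finite measures on $\Theta$. Let $x_j(s,\theta)$, $j\le k+1$, be
Borel functions. Suppose that for $\Pi_i$-almost every $\theta$ and all $s\in I$,
\[
\partial_sx_j=x_{j+1}\quad(j\le k),\qquad
|x_{k+1}-\alpha_i|\le\delta_k|\alpha_2-\alpha_1| .
\]
Let $m_{i,s}$ be the image of $\Pi_i$ under $(x_1,\dots,x_k)(s,\cdot)$. Then
$m_{1,s}\wedge m_{2,s}$ is absolutely continuous for almost every $s\in I$.
\end{lemma}

\begin{proof}
Replace $x_j$ by $\{x_j-\alpha_1s^{k+1-j}/(k+1-j)!\}/(\alpha_2-\alpha_1)$. This is
an affine bijection for each $s$, and reduces us to $\alpha_1=0$, $\alpha_2=1$.
Let $\mu_i$ and $e_i$ be the images of $ds\,d\Pi_i$ and
$(\alpha_i-x_{k+1})\,ds\,d\Pi_i$ under the map
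$(s,\theta)\mapsto(s,x_1,\dots,x_k)$ on $I\times\Theta$. Then
$-\delta_k\mu_i\le e_i\le\delta_k\mu_i$. For $f\in C_c^\infty(G)$,
\[
\frac d{ds}f(s,x_1,\dots,x_k)=X_if-(\alpha_i-x_{k+1})\partial_{x_k}f .
\]
Integrating gives
$|\int X_if\,d\mu_i-\int\partial_{x_k}f\,de_i|\le2\|\Pi_i\|\sup|f|$. Hence
$X_i\mu_i-\partial_{x_k}e_i$ is a finite signed measure, and by Lemma \ref{gmt},
$\mu_1\wedge\mu_2$ is absolutely continuous.

Let $\varphi=d\mu_1/d(\mu_1+\mu_2)$. By uniqueness of disintegration,
$m_{1,s}=\varphi(s,\cdot)(m_{1,s}+m_{2,s})$ for almost every $s$. The slices of
$\mu_1\wedge\mu_2=\min(\varphi,1-\varphi)(\mu_1+\mu_2)$ are therefore
$m_{1,s}\wedge m_{2,s}$, and almost all of them are absolutely continuous.
\end{proof}

\subsection{Identification}

\begin{proof}[Proof of Theorem \ref{thm1}]
Define polynomials in $b$ by $x_1=b_1$ and
\begin{equation}\label{xs}
x_{j+1}=\sum_{i\le j}\frac{\partial x_j}{\partial b_i}\{c_ib_{i+1}+R_i(B_i)\}.
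\end{equation}
By induction, $x_j$ is $c_1\cdots c_{j-1}b_j$ plus a polynomial in $B_{j-1}$. So
$B_k\mapsto x^k=(x_1,\dots,x_k)$ is a diffeomorphism of $\R^k$, and we may prove
[O] for $x$ in place of $b$. Write $x_j(s,\theta)=x_j(\tau_s\theta)$. By [L1],
$\partial_sx_j=x_{j+1}$ for $|s|<\zeta(\theta)$.

Suppose that [O] fails for $x(c,\cdot)$, where $c=0$ in part (a). Then for some
$k$ and some null set $S\subset\R^k$, $x_{k+1}(c,\cdot)$ is not almost everywhere
a Borel function of $x^k(c,\cdot)$ on $\{x^k(c,\cdot)\in S\}$. Otherwise [O] would
follow by induction, using the null sets $S\times\R^l$. The conditional law of
$x_{k+1}(c,\theta)$ given $x^k(c,\theta)=u$ thus has two distinct support points,
for all $u$ in a subset of $S$ of positive probability. Approximating these
points, we find rationals $\alpha_1\ne\alpha_2$ such that both events
\[
\{|x_{k+1}(c,\theta)-\alpha_i|<\delta_k|\alpha_2-\alpha_1|\},\qquad i=1,2,
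\]
have positive conditional probability, for all $u$ in a subset of $S$ of positive
probability. The paths are continuous at $c$. Hence, for a short enough open
interval $I\ni c$ with rational endpoints, the same is true of the Borel sets
\[
A_i=\Big\{\theta:\ I\subset(-\zeta(\theta),\zeta(\theta)),\ \
\sup_{s\in I}|x_{k+1}(s,\theta)-\alpha_i|\le\delta_k|\alpha_2-\alpha_1|\Big\}.
\]
Lemma \ref{paths} applies to $\Pi_i=\Pi|_{A_i}$, and in its notation we have shown
that
\begin{equation}\label{overlap}
(m_{1,c}\wedge m_{2,c})(S)>0 .
\end{equation}
So $c$ lies in the exceptional null set of Lemma \ref{paths} for one of countably
many choices of $(k,\alpha_1,\alpha_2,I)$. This proves (b). In (a), [L2] gives
$\|m_{i,s}-m_{i,0}\|\to0$ as $s\to0$. Then (\ref{overlap}) holds with every
sufficiently small $s$ in place of $c=0$, which contradicts Lemma \ref{paths}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{regular}]
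Let $V$ be the vector field. The functions (\ref{xs}) are $C^2$ and satisfy
$Vx_j=x_{j+1}$. For $0\le r<p$, let $E_r$ be the set on which $dx_1,\dots,dx_r$
are independent and $dx_{r+1}$ lies in their span. Put
$\omega_j=dx_1\wedge\dots\wedge dx_r\wedge dx_j$, where $\wedge$ is now the
exterior product. We show that $\omega_j=0$ almost everywhere on $E_r$, for all
$j>r$. This is true for $j=r+1$; suppose it is true for $j$. The gradient of a
$C^1$ function vanishes almost everywhere on its zero set, so the Lie derivative
$\mathcal L_V\omega_j$ vanishes almost everywhere on $E_r$. Now
\[
\mathcal L_V\omega_j=dx_1\wedge\dots\wedge dx_{r-1}\wedge dx_{r+1}\wedge dx_j
+\omega_{j+1},
\]
with the first term absent if $r=0$. That term vanishes almost everywhere on
$E_r$, because its $r+1$ factors lie in a space of dimension $r$. This completes
the induction. The spanning assumption now forces $|E_r|=0$, so the Jacobian of
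$B_p$ is nonsingular almost everywhere.

Apply Theorem \ref{thm1}(a) and Corollary \ref{count} with a prior of positive
density. They show that $B_{p+1}$ is one-to-one outside a null set $Z$. The set
$B_p(Z)$ is null. So is $Z'=B_p^{-1}\{B_p(Z)\}$, since $B_p$ is a local
diffeomorphism at almost every point. If $\theta^0\notin Z'$ and
$B_{p+1}(\theta)=B_{p+1}(\theta^0)$, then neither point is in $Z$, and so
$\theta=\theta^0$. This proves (a).

For (b), part (a) and compactness give
$\|B_{p+1}(\theta)-B_{p+1}(\theta^0)\|\ge c\|\theta-\theta^0\|$ on $\Theta_0$, for
some $c>0$. With probability tending to one,
$\|\eta^{p+1}(\y)-B_{p+1}(\theta^0)\|\le\eps_T/3$. The acceptance probability is
then at least
\[
\{1-o(1)\}\,\Pi\{\|B_{p+1}(\theta)-B_{p+1}(\theta^0)\|\le\eps_T/3\}\ge c'\eps_T^p .
\]
An accepted draw with $\|\theta-\theta^0\|>3\eps_T/c$ must have
$\|\eta^{p+1}(\z)-B_{p+1}(\theta)\|>\eps_T$. A simulated pair has this property
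with probability $O\{(\sqrt T\eps_T)^{-q}\}$, which is $o(\eps_T^p)$ for large
$q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{next}]
Let $S$ be the set of $(u,v)\in\R^k\times\R$ such that $v$ is an atom of the
conditional law of $b_{k+1}$ given $B_k=u$. It is Borel and has countable
sections, so it is null. Given $\theta^0$, the event
$b_{k+1}(\theta')=b_{k+1}(\theta^0)$ has probability zero unless
$B_{k+1}(\theta^0)\in S$. On that event we thus have, almost surely,
$B_{k+1}(\theta')=B_{k+1}(\theta^0)\in S$. Both $\theta^0$ and $\theta'$ have law
$\Pi$, so both avoid the exceptional set in [O]. Hence $b(\theta')=b(\theta^0)$.
\end{proof}

\subsection{Consistency and the Diagnostic}

Let $\M$ and $\M_T$ be the laws of $B_k(\theta^0)$ and $\eta^k(\y)$. Write
$\Ball(u,r)$ for a closed ball in $\R^k$, and $C$ for constants depending only on
$k$. With respect to the law of two independent copies of $(\theta^0,\y)$, the law
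of $(\theta^0,\y,\theta^*,\z^*)$ has density
\begin{equation}\label{dens}
\frac{\mathbb I[\|\eta^k(\z^*)-\eta^k(\y)\|\le\eps]}{a(\y)},\qquad
a(\y)=\M_T\{\Ball(\eta^k(\y),\eps)\}.
\end{equation}
For fixed $\z^*$, split $\Ball(\eta^k(\z^*),\eps)$ into at most $C$ sets of
diameter at most $\eps$. Each contributes at most one to the integral of
(\ref{dens}) over $\y$. Hence, for every measurable set $A$,
\begin{equation}\label{dom}
\Pr\{(\theta^*,\z^*)\in A\}\le C\Pr\{(\theta^0,\y)\in A\}.
\end{equation}
This covering argument is due to Devroye and Wagner (1980) and Spiegelman and
Sacks (1980). From [S] and (\ref{dom}), for every $j$,
\begin{equation}\label{noise}
\eta_j(\y)-b_j(\theta^0)\pto0,\qquad\eta_j(\z^*)-b_j(\theta^*)\pto0 .
\end{equation}
Note also that Definition \ref{cons} is equivalent to
$\psi(\theta^*)-\psi(\theta^0)\pto0$ for every feature.

\begin{proof}[Proof of Theorem \ref{thm2}]
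If $B_k$ identifies, a feature $\psi$ is almost everywhere a Borel function of
$B_k$. Given $\gamma>0$, Lusin's theorem provides a uniformly continuous $F_0$
with $\Pi\{\psi\ne F_0(B_k)\}\le\gamma$. By (\ref{dom}), $\psi=F_0(B_k)$ at both
$\theta^0$ and $\theta^*$, with probability at least $1-(1+C)\gamma$. By
(\ref{noise}) and $\eps_T\to0$, we have $B_k(\theta^*)-B_k(\theta^0)\pto0$. As
$\gamma$ is arbitrary, $\psi(\theta^*)-\psi(\theta^0)\pto0$. For the second
assertion, apply [O] to a null set that carries $\M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Theorem \ref{thm2} shows that (a) implies (b). Taking $\psi=b_{k+1}$ and using
(\ref{noise}) shows that (b) implies (c).

Suppose that (a) fails. Then $b_{k+1}$ is not almost everywhere a Borel function
of $B_k$. If it were, the law of $B_{k+1}$ would be carried by a graph, and [O]
would give (a). So there are $\alpha_1<\alpha_2$ with the following property: if
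$A_1=\{b_{k+1}\le\alpha_1\}$ and $A_2=\{b_{k+1}\ge\alpha_2\}$, the images $m_i$ of
$\Pi|_{A_i}$ under $B_k$ satisfy $\kappa=\|m_1\wedge m_2\|>0$.

Partition $\R^k$ into a grid of cubes $\Delta$ of diameter $\eps/2$. Let
$\Delta^+$ be the $2\eps$-neighbourhood of $\Delta$, and put
\[
n_i(\Delta)=\Pr\{\theta^0\in A_i,\ B_k(\theta^0)\in\Delta,\
\|\eta^k(\y)-B_k(\theta^0)\|\le\eps/4\}.
\]
By [T$_k$], $\sum_\Delta\min_in_i(\Delta)\ge\kappa-o(1)$. Two pairs of this kind
that belong to the same cube have summaries within $\eps$ of each other, and then
$a(\y)\le\M_T(\Delta^+)$. Also $\sum_\Delta\M_T(\Delta^+)\le C$. Omitting cubes
with $\M_T(\Delta^+)=0$, for which $n_i(\Delta)=0$, we obtain from (\ref{dens})
and the Cauchy--Schwarz inequality
\[
\Pr(\theta^0\in A_1,\theta^*\in A_2)\ge
\sum_\Delta\frac{n_1(\Delta)n_2(\Delta)}{\M_T(\Delta^+)}\ge
\frac{\{\kappa-o(1)\}^2}{C}.
\]
In view of (\ref{noise}), (c) fails.
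\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
For $r>0$, let $\Lambda_r$ be the law of $(\theta^0,\theta')$ when $\theta'$ is
drawn from $\Pi$ conditioned on $\|B_k(\theta')-B_k(\theta^0)\|\le r$. Let
$\Lambda_0$ be the law in Corollary \ref{next}.

We first compare ABC with $\Lambda_{2\eps}$. Partition $\R^k$ into a grid of cubes
$\Delta$ of diameter $\eps$, with closed $3\eps$-neighbourhoods $\Delta^+$, and
fix $R>0$. On the event
\[
a(\y)<R^{-1}\M\{\Ball(\eta^k(\y),3\eps)\},
\]
the cube containing $\eta^k(\y)$ satisfies $\M_T(\Delta)<\M(\Delta^+)/R$. This
event therefore has probability at most $C/R$. By [T$_K$] and (\ref{dom}), both
$\|\eta^k(\y)-B_k(\theta^0)\|$ and $\|\eta^k(\z^*)-B_k(\theta^*)\|$ are at most
$\eps/2$ with probability tending to one. When they are, and the displayed event
does not occur, (\ref{dens}) is at most
\[
R\,\frac{\mathbb I[\|B_k(\theta^*)-B_k(\theta^0)\|\le2\eps]}
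{\M\{\Ball(B_k(\theta^0),2\eps)\}} .
\]
Consequently, for every Borel set $E\subset\Theta^2$,
\begin{equation}\label{comp}
\Pr\{(\theta^0,\theta^*)\in E\}\le R\,\Lambda_{2\eps}(E)+C/R+o(1).
\end{equation}

For $\gamma\ge0$ let
\[
E_\gamma=\{(\theta^0,\theta'):\ |b_{k+1}(\theta')-b_{k+1}(\theta^0)|\le\gamma,\
\|\psi(\theta')-\psi(\theta^0)\|\ge\delta\}.
\]
The $\M$-averages of a bounded Borel function over shrinking balls converge to its
value at $\M$-almost every centre (Mattila, 1995, Chapter 2). Apply this to the
conditional expectations, given $B_k$, of a countable convergence-determining
class of functions of $(b_{k+1},\psi)$. It follows that, for almost every
$\theta^0$, the conditional law of $(b_{k+1},\psi)(\theta')$ under $\Lambda_r$
converges weakly, as $r\to0$, to its conditional law under $\Lambda_0$. The
conditions defining $E_\gamma$ are closed. The portmanteau theorem and Fatou's
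lemma give $\limsup_{r\to0}\Lambda_r(E_\gamma)\le\Lambda_0(E_\gamma)$. By
(\ref{noise}), (\ref{comp}) and $\eps_T'\to0$, for every $\gamma>0$,
\[
\limsup_{T\to\infty}\Pr(\text{the draw is wrong and survives})
\le R\,\Lambda_0(E_\gamma)+C/R .
\]
As $\gamma\to0$, $\Lambda_0(E_\gamma)$ decreases to $\Lambda_0(E_0)$, which is
zero by Corollary \ref{next}. Letting $R\to\infty$ proves (\ref{sound}).

Part (a) is immediate. Given $\y$, the probability in (b) is at most twice the sum
over $k\le K$ of the left side of (\ref{sound}), and the expectation of that sum
tends to zero. For (c), Theorem \ref{thm3} with $k=K$ provides $\eps_T''\to0$ such
that $\Pr\{|\eta_{K+1}(\z^*)-\eta_{K+1}(\y)|>\eps_T''\}\to0$. If
$\eps_T'\ge\eps_T''$, then $S_K(\y)\pto1$.
\end{proof}

\end{document}
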